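# THE ORACLE COMPLEXITY OF MERGING CONVEX CONSTRAINTS INTO ONE, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods usually replace a system of convex constraints by its pointwise maximum, and see one subgradient of that maximum at a time. We determine, up to logarithmic factors, how many such oracle calls are needed to solve a feasible convex program on a known compact convex set, in the Euclidean setting with unrestricted dimension. Each function is described by its own profile, which bounds its number of nonsmooth directions and its curvature along the others. For every collection of profiles, the complexity is given by one scalar fixed-point relation. A single deterministic bundle method attains it, without knowledge of the profiles, a penalty function, a filter or a constraint qualification. The lower bound holds for randomized methods. As consequences, the complexities of smooth constraints add in squares, apart from a term linear in their number, and we obtain the optimal exponents for smooth convex semi-infinite programs with Hölder dependence on the index. Only oracle calls are counted, and convex subproblems are assumed to be solved exactly.

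**Key words.** constrained optimization, bundle methods, oracle complexity, semi-infinite programming.

**AMS subject classifications.** 90C25, 90C60, 90C34, 65K05

## 1. Introduction and motivation.

Our subject is the convex program

$$\bar f:=\min\{f(x)\mid x\in X,\ c(x)\le 0\},\qquad c:=\max_{1\le i\le m}c_i. \tag{1.1}$$

The functions $c_0:=f,c_1,\dots,c_m$ are finite and convex on $\mathbb R^n$, and $X$ is a known compact convex set of diameter at most $R$. We assume that (1.1) is feasible. At a point of $X$, an *oracle* returns the values of $f$ and $c$ and one arbitrary subgradient of each. It reveals neither the number of constraints nor which of them attains the maximum.

This is the oracle used by Sagastizábal and Solodov [17]. Their bundle method works with the *improvement function* $\max\{f(\cdot)-f(x),c(\cdot)\}$, where $x$ is the current serious iterate. As a benchmark, they minimize the ideal version

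$$\bar h(y):=\max\{f(y)-\bar f,\ c(y)\}.$$

We call $y\in X$ an *$\varepsilon$-solution* if $\bar h(y)\le\varepsilon$.

Merging the constraints does not change the problem, but it withholds information from the method. The numerical discussion in [17, Sec. 5] suggests that this may matter. It names the uniform treatment of linear and nonlinear constraints as a possible source of inefficiency, and it examines curved boundaries and scaling. So we ask: *how many oracle calls are needed when constraints of different kinds are hidden in one maximum?*

If the functions are only known to be $G$-Lipschitz, the answer in high dimension is of order $(GR/\varepsilon)^2$ [15]. Bounds of this order also appear for semi-infinite programs [19]. They take no advantage of any smoothness of the individual constraints.

When all $m+1$ gradients are returned at each call, the accelerated rates of smooth optimization carry over to (1.1); see [21, 5]. Oracles that evaluate one function chosen by the method are studied in [3]. For a *sum* of functions of different smoothness, Grimmer [6] bounds the complexity by the sum of the individual complexities. None of these results covers the merged oracle for a maximum.

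For that oracle, $\mathcal{VU}$-methods [11, 14] and survey descent [8] give fast local convergence. The closest global results concern functions with $k$ unknown smooth pieces and quadratic growth of modulus $\mu$. Zhang and Sra [22] obtain $O(k^2(L/\mu)\log(1/\varepsilon))$ calls, and Lin and Zhang [12] improve this to $O(k\sqrt{L/\mu}\log(1/\varepsilon))$; see also [13]. These bounds multiply the number of pieces by a function of one smoothness constant, worst-case or averaged along the trajectory. They give nothing when there are infinitely many pieces, as for matrix inequalities and semi-infinite constraints.

In this paper, we give each $c_i$ its own *profile* $(d_i,L_i,\nu_i)$. The profile says that, at every point of $X$, the function grows by at most $\delta\|u\|+L_i\|u\|^{1+\nu_i}$ along some subspace of codimension $d_i(\delta)$. We assume that $d_i(G)=0$ for some $G$, which can be arranged for any convex function. Define

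$$a_i(T):=\left(\frac{L_iR^{1+\nu_i}}{\varepsilon\,T^{(1+\nu_i)/2}}\right)^{1/\nu_i},\qquad W(T):=\sum_{i=0}^m d_i\!\left(\frac{\varepsilon\sqrt T}{R}\right)\bigl(1+a_i(T)\bigr), \tag{1.2}$$

$$T_*(\varepsilon):=\inf\{T\ge1\mid W(T)\le T\}. \tag{1.3}$$

Our main result is that **for every collection of profiles, $T_*(\varepsilon)$ is the oracle complexity of (1.1) in unrestricted dimension, up to a factor polylogarithmic in $GR/\varepsilon$** (Theorems 4.4 and 4.5). The method that attains it is given only $X$, $R$ and $\varepsilon$. The following consequences all hold up to such factors.

- For $G$-Lipschitz functions with $L_i$-Lipschitz gradients, the complexity is the smaller of $(GR/\varepsilon)^2$ and
$$m+R\sqrt{(L_0+\dots+L_m)/\varepsilon}.$$
Thus hidden affine constraints cost about one call each, and the curvature of one constraint is not charged to the others.
- A convex constraint that is a Lipschitz function of $d_i$ smooth quantities counts as $d_i$ smooth constraints, even if it has infinitely many pieces.
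- For smooth convex constraints indexed by $[0,1]^p$, with gradients of Hölder smoothness $s$ in the index, the complexity is $\varepsilon^{-\alpha}$, where
$$\alpha=\max\left\{\frac{2(s+p)}{4s+p},\ \frac{2p}{2s+p}\right\}<2. \tag{1.4}$$
For $p=s=1$ this is $\varepsilon^{-4/5}$.

The method has two ingredients. The first is a proximal variant of the inscribed ellipsoid method [18]. Its subproblem resembles that of confidence-weighted learning [4]; a different combination of subgradient and ellipsoid steps is given in [16]. The second is the simultaneous use of logarithmically many stability centers, renewed at different frequencies. Averaging a trial point with one center is standard in accelerated level methods [9, 12], and the inclusion of an older point appears in [1]. With a whole scale of centers, each constraint can be analyzed at the frequency suited to its curvature, although the method cannot tell the constraints apart.

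Section 2 introduces profiles and the ellipsoid subproblem. Section 3 states the algorithms, Section 4 proves the upper and lower bounds, and Section 5 derives the consequences above.

Norms are Euclidean unless stated otherwise, and $\|\cdot\|_F$ is the Frobenius norm. We write $P_U$ for the orthogonal projector onto $U$, $B\succ0$ for a symmetric positive definite matrix, and $\log^+t:=\max\{\log t,0\}$.

## 2. Preliminaries.

### 2.1. Profiles.

The following is a global, quantitative version of the splitting into smooth and nonsmooth directions in [11].

DEFINITION 2.1. *Let $d:(0,\infty)\to\{0,1,\dots,\infty\}$ be nonincreasing, $L\ge0$ and $\nu\in(0,1]$. A convex function $\varphi:\mathbb R^n\to\mathbb R$ has profile $(d,L,\nu)$ if for every $x\in X$ and $\delta>0$ there is a subspace $U$ of codimension at most $d(\delta)$ such that*

$$\varphi(x+u)\le\varphi(x)+\delta\|u\|+L\|u\|^{1+\nu}\quad\text{for all }u\in U,\ \|u\|\le R. \tag{2.1}$$

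For example, a function with Hölder continuous gradient has a profile with $d\le1$: take $U=\nabla\varphi(x)^\perp$. Any convex function that is $G$-Lipschitz within distance $R$ of $X$ has a profile with $L=0$, $d(\delta)=\infty$ for $\delta<G$, and $d(\delta)=0$ for $\delta\ge G$.

Throughout, $c_i$ has profile $(d_i,L_i,\nu_i)$ and $d_i(G)=0$, for $i=0,\dots,m$.

LEMMA 2.2. *Let $\theta\ge1$.*

(i) *If $d_i(\delta)=0$, the subgradients of $c_i$ at points of $X$ have norm at most $\delta$.*

(ii) *$W(T)\le T$ for $T>T_*(\varepsilon)$, and $W(T)>T$ for $1\le T<T_*(\varepsilon)$. Moreover, $T_*(\varepsilon)\le\max\{1,(GR/\varepsilon)^2\}$.*

(iii) *$a_i(\theta T)\le a_i(T)/\theta$.*

(iv) *$T_*(\varepsilon)\le T_*(\varepsilon/\theta)\le\theta^2T_*(\varepsilon)$.*

*Proof.* For (i), let $u\to0$ along a subgradient in (2.1). Item (ii) holds because $W$ is nonincreasing and vanishes when $\varepsilon\sqrt T/R\ge G$. Item (iii) follows from $(1+\nu_i)/(2\nu_i)\ge1$. For (iv), note first that $W$ is nonincreasing in $\varepsilon$. Next, replacing $(\varepsilon,T)$ by $(\varepsilon/\theta,\theta^2T)$ preserves the argument of $d_i$ and divides $a_i$ by $\theta$. □

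Measuring distances in units of $R$ and function values in units of $\varepsilon$ leaves $a_i$, $W$ and $T_*$ unchanged, and replaces $G$ by $GR/\varepsilon$. We use this normalization in several proofs.

### 2.2. A proximal inscribed ellipsoid.

Fix $x^0\in X$ and $\rho>0$. Given finitely many *cuts* $(z_s,g_s)$ with $g_s\ne0$, consider the convex problem

$$\begin{array}{cl}\displaystyle\min_{z\in X,\ B\succ0}&\displaystyle\Phi(z,B):=\frac{\|z-x^0\|^2}{2\rho^2}+\frac12\operatorname{tr}(B^2-I)-\log\det B\\[3mm] \text{s.t.}&\langle g_s,z-z_s\rangle+\rho\|Bg_s\|\le0\quad\text{for all }s.\end{array} \tag{2.2}$$

The constraints say that the ellipsoid $\{z+\rho Bu\mid\|u\|\le1\}$ lies in each halfspace $\langle g_s,\cdot-z_s\rangle\le0$. The function $\Phi$ is nonnegative and strictly convex, and has compact sublevel sets. Hence (2.2) has a unique solution whenever it is feasible.

A cut through the center raises the optimal value by an amount independent of the dimension.

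LEMMA 2.3. *Let $(z,B)$ solve (2.2), and add a cut $(z,g)$ with $g\ne0$. Every $(z',B')$ feasible for the enlarged problem satisfies $\Phi(z',B')>\Phi(z,B)+1/20$.*

*Proof.* We may take $x^0=0$ and $\rho=1$. Scale the cuts so that $u_s:=Bg_s$ and $u:=Bg$ are unit vectors. The pair $(z,B/2)$ satisfies the old constraints strictly. Thus there are multipliers $\alpha_s\ge0$, zero on inactive constraints, such that

$$\Bigl\langle z+\sum_s\alpha_sg_s,\ z'-z\Bigr\rangle\ge0,\qquad B-B^{-1}+\tfrac12(BM+MB)=0,$$

where $M:=\sum_s\alpha_sg_sg_s^\top$. The map $M\mapsto BM+MB$ is injective, so $M=B^{-2}-I$. Equivalently,

$$B^2+\sum_s\alpha_su_su_s^\top=I. \tag{2.3}$$

From now on, sums run over the active constraints. Put

$$e:=z'-z,\qquad S:=(B^{-1}B'^2B^{-1})^{1/2},$$

$$t_s:=\langle g_s,e\rangle,\qquad p_s:=\langle u_s,(S-I)u_s\rangle,\qquad q_s:=-t_s-p_s.$$

Feasibility of $(z',B')$ gives $1-t_s\ge\|B'g_s\|=\|Su_s\|\ge1+p_s$. Hence $q_s\ge0$.

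The first optimality condition yields

$$\tfrac12\|z'\|^2-\tfrac12\|z\|^2\ge\tfrac12\|e\|^2-\sum_s\alpha_st_s.$$

Since $\frac12(S^2-I)\succeq S-I$, relation (2.3) yields

$$\tfrac12\operatorname{tr}(B'^2-B^2)=\tfrac12\operatorname{tr}\bigl(B^2(S^2-I)\bigr)\ge\operatorname{tr}(S-I)-\sum_s\alpha_sp_s.$$

Also $\det S=\det B'/\det B$. Therefore $\Phi(z',B')-\Phi(z,B)\ge E_1+E_2+E_3$, where

$$E_1:=\tfrac12\|e\|^2,\qquad E_2:=\operatorname{tr}(S-I)-\log\det S,\qquad E_3:=\sum_s\alpha_sq_s$$

are all nonnegative.

Let $\eta:=\|B^{-1}e\|$. Then $|t_s|\le\eta$, and (2.3) gives

$$\eta^2=\|e\|^2+\sum_s\alpha_st_s^2,\qquad \sum_s\alpha_sp_s^2\le\sum_s\alpha_s\|(S-I)u_s\|^2\le\|S-I\|_F^2.$$

Writing $t_s^2=-t_sq_s-t_sp_s$ and using the Cauchy–Schwarz inequality, we get

$$\eta^2\le\eta\bigl(\|e\|+E_3+\|S-I\|_F\bigr).$$

The new cut gives $1-\|S-I\|_F\le\|Su\|=\|B'g\|\le-\langle g,e\rangle\le\eta$. Consequently,

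$$1\le\|e\|+2\|S-I\|_F+E_3. \tag{2.4}$$

Suppose that $E_1+E_2+E_3\le1/20$. The eigenvalues of $S$ are then below 2, because $1-\log2>1/20$. Since $t-1-\log t\ge(t-1)^2/4$ on $(0,2]$, we have $\|S-I\|_F\le2\sqrt{E_2}$. The right-hand side of (2.4) is thus at most

$$\sqrt{2E_1}+4\sqrt{E_2}+E_3\le\sqrt{18/20}+1/20<1,$$

a contradiction. □

## 3. Defining the algorithm.

The method has an inner procedure that tests a level for the objective, and an outer loop that chooses the levels.

### 3.1. Testing a level.

Given $v\in\mathbb R$, consider the shifted improvement function

$$F:=\max\{f-v,\ c\}=\max_{0\le i\le m}F_i,\qquad F_0:=f-v,\quad F_i:=c_i\ \ (i\ge1).$$

Each $F_i$ has the same profile as $c_i$.

ALGORITHM 3.1 (Level test). The input is $v$, a tolerance $\tau>0$, and $x^0\in X$ with $F(x^0)\le6\tau$.

**Step 0. Initialization.** Set $J=1$.

**Step 1. Start of a run.** Empty the bundle, set $k=0$, and define
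$$T:=2^{J-1},\qquad\rho:=\frac R{8\sqrt T},\qquad w_j:=\frac T{J\,2^j}\ \ (0\le j<J),\qquad b_r:=\Bigl(6-\frac r{2T}\Bigr)\tau\ \ (0\le r\le10T).$$

**Step 2. Subproblem.** Let $(z,B)$ solve (2.2) for the cuts in the bundle.

**Step 3. Oracle call.** With $k_j:=2^j\lfloor k/2^j\rfloor$, set
$$y:=\frac{z+\sum_jw_jx^{k_j}}{1+\sum_jw_j}. \tag{3.1}$$
Obtain $F(y)$ and $g\in\partial F(y)$, and put $\ell:=F(y)+\langle g,\cdot-y\rangle$.

**Step 4. Descent test.** If $F(y)\le b_{k+1}$, set $x^{k+1}:=y$ and increase $k$ by one (*serious step*). Otherwise add the cut $(z,g)$ and the linearization $\ell$ to the bundle (*null step*).

**Step 5. Stopping tests.** If $k=10T$, stop and return $x^k$ (*success*). If no point of $X$ makes all linearizations in the bundle nonpositive, stop (*rejection*).

**Loop.** If the current run has made $700T$ oracle calls, increase $J$ by one and go to Step 1. Otherwise go to Step 2.

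A success returns a point of $X$ with $F\le\tau$. A rejection proves that $\min_XF>0$, and hence that $\bar f>v$.

The points $x^{k_j}$ are the stability centers, and the $j$-th is renewed every $2^j$ serious steps. A strongly curved function needs a center with a large weight, and such a center must be recent. A nearly affine function can use an old center with a small weight. In the analysis, a function pays for its nonsmooth directions only when *its* center is renewed.

LEMMA 3.1. *At a null step, let $\ell'$ be any affine minorant of $F$ with $\ell'(y)=F(y)$. Then*

$$\ell'(z)\ge\frac\tau2+\sum_jw_j\bigl(b_{k_j}-\ell'(x^{k_j})\bigr), \tag{3.2}$$

*and every term of the sum is nonnegative. Moreover, Step 2 is always well defined.*

*Proof.* By (3.1) and $\ell'(y)>b_{k+1}\ge\tau$,

$$\ell'(z)=\ell'(y)+\sum_jw_j\bigl(\ell'(y)-\ell'(x^{k_j})\bigr)\ge\tau+\sum_jw_j\bigl(b_{k+1}-\ell'(x^{k_j})\bigr).$$

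Since $k+1-k_j\le2^j$, we have $w_j(b_{k_j}-b_{k+1})\le\tau/(2J)$. This proves (3.2). The terms are nonnegative because $\ell'(x^r)\le F(x^r)\le b_r$.

If Step 5 does not stop, some $z^*\in X$ has $\ell_s(z^*)\le0$ for every linearization in the bundle. By (3.2), $\langle g_s,z^*-z_s\rangle\le-\tau/2$. Thus $g_s\ne0$, and $(z^*,\beta I)$ is feasible in (2.2) for small $\beta>0$. □

### 3.2. The constrained method.

Searching over levels is classical [10, 2, 5]. The averaging in Step 3 below allows us to use a geometric grid.

ALGORITHM 3.2. The input is $\varepsilon>0$.

**Step 0. Initialization.** Choose $x\in X$, obtain $g_f\in\partial f(x)$, and set $\Delta:=\max\{R\|g_f\|,c(x)\}$.

**Step 1. Stopping test.** If $\Delta\le\varepsilon$, return $x$.

**Step 2. Level search.** Put $\tau:=\Delta/6$ and $v_j:=f(x)-\Delta+(4/3)^j\tau$. Apply Algorithm 3.1 to $(v_j,\tau,x)$ for $j=0,1,2,4,8,\dots$ until it succeeds. If this happens at $j>0$, bisect between a rejected and a successful index until they are consecutive. Let $j$ be the final successful index and $y$ the point returned for it.

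**Step 3. Update.** Replace $x$ by $(3y+x)/4$ and $\Delta$ by $\Delta/2$. Go to Step 1.

LEMMA 3.2. *At every visit to Step 1, $\bar h(x)\le\Delta$. In particular, the inputs passed to Algorithm 3.1 are admissible.*

*Proof.* The inequality holds initially by convexity. Suppose it holds for the current $x$. Then $\max\{f(x)-v_j,c(x)\}\le\Delta=6\tau$, as Algorithm 3.1 requires. For $x^+:=(3y+x)/4$, convexity gives $c(x^+)\le3\Delta/8$ and

$$f(x^+)\le\tfrac34(v_j+\tau)+\tfrac14f(x)=v_{j-1}+\tfrac38\Delta.$$

If $j\ge1$, the level $v_{j-1}$ was rejected, so $v_{j-1}<\bar f$. If $j=0$, then $v_{-1}=f(x)-\Delta+\Delta/8\le\bar f+\Delta/8$. In both cases $\bar h(x^+)\le\Delta/2$. □

## 4. Complexity results.

In the next two propositions we normalize $\tau=R=1$ and evaluate (1.2)–(1.3) at $\varepsilon=\tau$. We consider one run of Algorithm 3.1, with parameters $J$ and $T$, and write $\delta:=\sqrt T$.

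The first proposition finds a single subspace along which all cuts of the run have a wide margin.

PROPOSITION 4.1. *Suppose that $a_i(T)\le T/J$ whenever $d_i(\delta)\ge1$. Then there is a subspace $U$ with*

$$\operatorname{codim}U\le10\sum_{i=0}^md_i(\delta)\bigl(1+2Ja_i(T)\bigr) \tag{4.1}$$

*such that every null step of the run satisfies*

$$\ell(z)\ge\tfrac14+\rho\|P_Ug\|. \tag{4.2}$$

*Proof.* For each $i$ with $d_i(\delta)\ge1$, let $j(i)$ be the largest $j<J$ with $w_j\ge a_i(T)$. It exists because $w_0=T/J$. Either $2^{j(i)}=T$ or $w_{j(i)}<2a_i(T)$. In both cases

$$T/2^{j(i)}\le1+2Ja_i(T).$$

Step 3 is executed only with $k<10T$, so the run uses at most $10T/2^{j(i)}$ centers $x^{k_{j(i)}}$. At each of them, take the subspace given by Definition 2.1 for $F_i$ and $\delta$. Let $U$ be the intersection of all these subspaces, over all such $i$. Then (4.1) holds.

Consider a null step. By the subdifferential formula for a finite maximum, $\ell$ is a convex combination of functions $\ell^i=F(y)+\langle g^i,\cdot-y\rangle$, where $F_i(y)=F(y)$ and $g^i\in\partial F_i(y)$. It suffices to prove that

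$$\ell^i(z)\ge\tfrac14+\langle g^i,u\rangle\quad\text{for all }u\in U,\ \|u\|\le\rho. \tag{4.3}$$

Indeed, averaging over $i$ and maximizing over $u$ then gives (4.2).

If $d_i(\delta)=0$, then $\langle g^i,u\rangle\le\delta\rho=1/8$ by Lemma 2.2(i). Since $\ell^i(z)\ge1/2$ by Lemma 3.1, (4.3) follows.

Otherwise, write $j=j(i)$, $w=w_j$ and $x=x^{k_j}$. We have $\|u/w\|\le J\rho\le1$, so (2.1) gives

$$\ell^i(x)+\frac{\langle g^i,u\rangle}{w}\le F_i\Bigl(x+\frac uw\Bigr)\le b_{k_j}+\frac{\delta\rho}w+L_i\Bigl(\frac\rho w\Bigr)^{1+\nu_i}.$$

Here $\delta\rho=1/8$ and $L_i\rho^{1+\nu_i}\le a_i(T)^{\nu_i}/8\le w^{\nu_i}/8$. Hence

$$w\bigl(b_{k_j}-\ell^i(x)\bigr)\ge\langle g^i,u\rangle-\tfrac14.$$

Keeping only this term of the sum in (3.2) proves (4.3). □

PROPOSITION 4.2. *If $T\ge4T_*\max\{J,2\log^+G\}$, the run stops in Step 5.*

*Proof.* Apply Lemma 2.2(ii)–(iii) at the point $2T_*$, with $\theta=T/(2T_*)\ge2J$. Since the $d_i$ are nonincreasing,

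$$\sum_id_i(\delta)\bigl(1+2Ja_i(T)\bigr)\le W(2T_*)\le2T_*\le T.$$

So Proposition 4.1 applies, with $\operatorname{codim}U\le20T_*$.

Suppose the run makes $700T$ calls without stopping. Then it has more than $690T$ null steps, and some $z^*\in X$ makes all their linearizations nonpositive. Define

$$B^*:=P_U+\beta(I-P_U),\qquad\beta:=\min\{1,1/(4G\rho)\}.$$

Every cut has $\|g_s\|\le G$, by Lemma 2.2(i). By (4.2),

$$\rho\|B^*g_s\|\le\rho\|P_Ug_s\|+\tfrac14\le\ell_s(z_s)\le\langle g_s,z_s-z^*\rangle.$$

Thus $(z^*,B^*)$ is feasible in (2.2) for all cuts of the run. Applying Lemma 2.3 once per null step gives $\Phi(z^*,B^*)>690T/20=34.5\,T$. On the other hand,

$$\Phi(z^*,B^*)\le\frac1{2\rho^2}+\operatorname{codim}U\cdot\log\frac1\beta\le32T+20T_*\log^+G\le34.5\,T.$$

This is a contradiction. □

We now return to the original units.

THEOREM 4.3. *Algorithm 3.1 stops after $O\bigl(T_*(\tau)\log(2+GR/\tau)\bigr)$ oracle calls, with an absolute implied constant.*

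*Proof.* We have $J=1+\log_2T$, and $\log T_*(\tau)\le2\log^+(GR/\tau)$ by Lemma 2.2(ii). Hence the condition of Proposition 4.2 holds for a power of two $T$ of the stated order. The runs up to that one make fewer than $1400T$ calls in total. □

THEOREM 4.4. *Suppose that (1.1) is feasible, and that each $c_i$ has a profile $(d_i,L_i,\nu_i)$ with $d_i(G)=0$. Let $0<\varepsilon<GR$ and $\Lambda:=2+\log(GR/\varepsilon)$. Then Algorithm 3.2 returns an $\varepsilon$-solution after at most*

$$C\,\Lambda\log\Lambda\sum_{r\ge0:\ 2^r\varepsilon<GR}T_*(2^r\varepsilon)\ \le\ C'\,T_*(\varepsilon)\,\Lambda^2\log\Lambda \tag{4.4}$$

*oracle calls, where $C$ and $C'$ are absolute constants.*

*Proof.* The output is an $\varepsilon$-solution by Lemma 3.2. The functions $f$ and $c$ are $G$-Lipschitz on $X$, and (1.1) is feasible, so initially $\Delta\le GR$. Each execution of Step 2 therefore has $2^r\varepsilon<\Delta\le2^{r+1}\varepsilon$ for a different index $r$ of the sum.

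A level $v_j\ge\bar f$ cannot be rejected. Since $\bar f-f(x)\le GR$ and $\tau>\varepsilon/6$, all indices beyond $O(\Lambda)$ succeed. So Step 2 performs $O(\log\Lambda)$ level tests. By Theorem 4.3 and Lemma 2.2(iv), each costs $O(\Lambda T_*(2^r\varepsilon))$ calls. Summing gives the first bound. The second follows because $T_*$ is nonincreasing. □

The method uses neither the decomposition of $c$ nor the profiles. Hence (4.4) holds for all valid choices of them at once.

We conclude with the lower bound. It uses smoothed chains of affine functions, as in [15, 7], placed along independent random directions, as in [20]. For equally smooth functions and a component oracle, a related bound is recorded in [3, Table 1]. Here the numbers and lengths of the chains are fitted to the profiles.

THEOREM 4.5. *Fix $R,\varepsilon>0$ and profiles $(d_i,L_i,\nu_i)$, $0\le i\le m$, with $d_i(G)=0$. Let $n$ be sufficiently large and let $X\subset\mathbb R^n$ be a ball of diameter $R$. Suppose that a possibly randomized method makes at most $q$ oracle calls in $X$. Suppose also that it returns an $\varepsilon$-solution with probability at least $1/2$, for every feasible instance with these profiles and every valid oracle. Then*

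$$q\ge\tfrac12\bigl(10^{-4}T_*(\varepsilon)-1\bigr).$$

*The conclusion remains true if only the following instances are considered. There is a Slater point, and, for some $\delta\in(0,G)$, each $c_i$ is either constant or the maximum of at most $d_i(\delta)$ convex, differentiable, $\delta$-Lipschitz functions. When $\nu_i=1$, these functions have $L_i$-Lipschitz gradients.*

*Proof.* Normalize $R=\varepsilon=1$ and center $X$ at the origin. Let $N$ be the largest integer with $10^4N<T_*$. We may assume $N\ge1$, and it suffices to rule out $q<N/2$. Put $T:=10^4N$ and $\delta:=\sqrt T$. Then $W(T)>T$, which also implies $\delta<G$.

*The instances.* Let $K_i:=\max\{1,\lfloor a_i(T)\rfloor\}\ge(1+a_i(T))/3$. Then $\sum_id_i(\delta)K_i\ge N$. So we can split $N$ independent Gaussian vectors, of mean zero and covariance $I/n$, into ordered *chains* as follows: index $i$ receives at most $d_i(\delta)$ chains, each of length at most $K_i$.

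For a chain $v_1,\dots,v_K$, define

$$A_j(x):=5-\frac{2j}K+\frac\delta2\langle v_j,x\rangle,\qquad \psi(x):=\max_\lambda\Bigl\{\sum_j\lambda_jA_j(x)-\frac{\|\lambda\|^2}{2K}\Bigr\},$$

where $\lambda$ ranges over the unit simplex. The function $\psi$ is convex and differentiable, with gradient $\frac\delta2\sum_j\lambda_jv_j$ at the maximizing $\lambda$. That maximizer is a $K$-Lipschitz function of $(A_1,\dots,A_K)$. Its optimality conditions give

$$\lambda_j>0\quad\Longrightarrow\quad A_j(x)>\max_{j'}A_{j'}(x)-1/K. \tag{4.5}$$

Let $c_i$ be the maximum of the functions $\psi$ assigned to $i$, or the constant $-1$ if there are none. For each of $f$ and $c$, the oracle returns the gradient of the first function attaining the maximum, in a fixed order.

Call a draw *valid* if the Gram matrix of the $N$ vectors differs from $I$ by at most $1/(2N)$ in each entry. The matrix formed by the vectors then has norm at most 2. Hence $\psi$ is $\delta$-Lipschitz and $\nabla\psi$ is $\delta^2K$-Lipschitz.

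If $K=1$, then $\psi$ is affine. If $K\ge2$, then $K\le a_i(T)$, and for $u\perp\nabla\psi(x)$,

$$\psi(x+u)-\psi(x)\le\min\{\delta\|u\|,\ \delta^2K\|u\|^2\}\le\delta^{1+\nu_i}K^{\nu_i}\|u\|^{1+\nu_i}\le L_i\|u\|^{1+\nu_i}.$$

In this case we also have $\delta^2K\le L_i$ when $\nu_i=1$.

It follows that $c_i$ has the required profile. For a slope $\delta'\ge\delta$ in (2.1), take $U=\mathbb R^n$. For $\delta'<\delta$, take the orthogonal complement of the gradients of its chain functions, of which there are at most $d_i(\delta)\le d_i(\delta')$.

Let $x^*$ be the sum of all $N$ vectors, multiplied by $-1/(4\sqrt N)$. For a valid draw, $\|x^*\|\le1/2$, and every $A_j$ satisfies $A_j(x^*)\le5-\delta/(16\sqrt N)<-1$. Thus $x^*$ is a Slater point and $\bar f\le-1$.

*A simulated oracle.* Denote the queries by $y^1,\dots,y^q$ and the output by $y^{q+1}$. Initially all $N$ vectors are *hidden*. Given $y^t$, extend an orthonormal system by one vector $e_t$ so that $y^t\in\operatorname{span}\{e_1,\dots,e_t\}$. Disclose $\langle v,e_t\rangle$ for all $N$ vectors $v$.

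These numbers, with the earlier ones, determine all function values and all weights $\lambda$ at $y^t$. They therefore determine the chains selected by the oracle, of which there are at most two. If $t\le q$, disclose in full the first hidden vector, if any, of each selected chain. Answer with the true values, and with the gradients from which all still hidden vectors have been omitted.

Every choice in this simulation depends only on disclosed data and the method's random seed. By induction, conditionally on those data after step $t$, the components of the hidden vectors orthogonal to $e_1,\dots,e_t$ remain independent centered Gaussians of covariance $I/n$ on that subspace. Hence, if $v$ is hidden before step $t$, then $\langle v,e_t\rangle$ is conditionally $N(0,1/n)$.

There are at most $N(q+1)$ such numbers. By Chebyshev's inequality, the following event has probability tending to one as $n\to\infty$, uniformly over methods: the draw is valid, and

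$$\tfrac\delta2|\langle v,y^t\rangle|\le\frac1{2N}\quad\text{whenever }t\le q+1\text{ and }v\text{ is hidden before step }t. \tag{4.6}$$

Take $n$ so large that this probability exceeds $1/2$.

*Conclusion.* On this event, let $v_j$ be the first hidden vector of a chain before step $t$. By (4.6), $A_{j'}(y^t)\le A_j(y^t)-1/K$ for all $j'>j$. By (4.5), the omitted vectors have zero weight. So the simulated run coincides with the true one.

Since $2q<N$, some chain still has a hidden vector $v_j$ at the end. For that chain,

$$\psi(y^{q+1})\ge A_j(y^{q+1})-\frac1{2K}\ge2,$$

so the output is not a 1-solution. Thus, with probability greater than $1/2$, the draw is valid and the method fails. For some valid draw it therefore fails with probability greater than $1/2$, a contradiction. □

Some logarithmic gap between $T_*$ and the true complexity is unavoidable. For unconstrained Lipschitz problems in fixed dimension $n$ we can take $T_*\le n$, whereas the complexity grows like $n\log(1/\varepsilon)$ as $\varepsilon\to0$ [15].

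## 5. Consequences for particular problem classes.

### 5.1. Smooth and composite constraints.

Suppose that each $c_i$ is convex, is $G$-Lipschitz within distance $R$ of $X$, and has the form $H_i\circ C_i$. Here $C_i:\mathbb R^n\to\mathbb R^{d_i}$ is differentiable, $d_i\ge1$, and $H_i$ is 1-Lipschitz for some norm $|\cdot|$ in which

$$|C_i(x+u)-C_i(x)-C_i'(x)u|\le L_i\|u\|^2\quad\text{for all }x,u.$$

The method knows neither $H_i$ nor $C_i$.

COROLLARY 5.1. *For $0<\varepsilon<GR$ and unrestricted dimension, the oracle complexity of this class is*

$$\min\left\{\Bigl(\frac{GR}\varepsilon\Bigr)^2,\ \ \sum_{i=0}^md_i+R\sqrt{\frac1\varepsilon\sum_{i=0}^md_iL_i}\right\}, \tag{5.1}$$

*up to absolute additive and multiplicative constants and a factor of at most $\Lambda^2\log\Lambda$. The same holds, with all $d_i=1$, for the subclass of functions with $L_i$-Lipschitz gradients.*

*Proof.* Taking $U=\ker C_i'(x)$ gives a profile with $\nu_i=1$, with $d_i(\delta)=d_i$ for $\delta<G$, and with $d_i(G)=0$. For $T<(GR/\varepsilon)^2$,

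$$W(T)=\sum_id_i+\frac{R^2}{\varepsilon T}\sum_id_iL_i.$$

So $T_*$ is within a factor 2 of (5.1), and Theorem 4.4 gives the upper bound. The instances of Theorem 4.5 belong to the class, with $H_i$ the largest coordinate and $|\cdot|$ the maximum norm. When $d_i=1$, they have $L_i$-Lipschitz gradients. □

Consider a smooth objective with $m$ hidden affine constraints. Up to logarithms, the cost is at most $m+R\sqrt{L_0/\varepsilon}$. This cannot follow from any bound that depends only on $m$ and the largest smoothness constant. By the same corollary, for large $G$ such a bound is at least of order $R\sqrt{mL_0/\varepsilon}$.

The upper bound also applies to convex constraints $\lambda_{\max}(C_i(x))\le0$ with symmetric matrices of order $p_i$. In that case $d_i=p_i(p_i+1)/2$ and $|\cdot|$ is the spectral norm. We do not claim that it is optimal for this subclass.

### 5.2. Semi-infinite constraints.

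Let $R=1$ and

$$c(x)=\max_{t\in[0,1]^p}\varphi(x,t),$$

where $\varphi$ is continuous. Suppose that $f$ and every $\varphi(\cdot,t)$ are convex with 1-Lipschitz gradients, and that $\|\nabla f\|\le1$ on $X$.

Write $s=r+\sigma$, with $r\ge0$ an integer and $\sigma\in(0,1]$. For each $x\in X$, assume that the map $t\mapsto\nabla_x\varphi(x,t)$ has Hölder norm of order $s$ at most 1. That is, the map and its partial derivatives up to order $r$ are bounded by 1, and those of order $r$ are $\sigma$-Hölder with constant 1. No concavity in $t$ is assumed; maximizing over $t$ is the oracle's task.

COROLLARY 5.2. *Let $\alpha$ be given by (1.4). On this class, as $\varepsilon\to0$, Algorithm 3.2 makes*

$$O\bigl(\varepsilon^{-\alpha}\log(1/\varepsilon)\log\log(1/\varepsilon)\bigr)$$

*oracle calls. In sufficiently high dimension, every randomized method with success probability at least $1/2$ needs $\Omega(\varepsilon^{-\alpha})$ calls. The constants depend only on $p$ and $s$.*

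*Proof.* Divide $[0,1]^p$ into $M^p$ equal cubes. Given $x\in X$, let $U$ be the orthogonal complement of all $t$-derivatives of $\nabla_x\varphi(x,t)$, of orders $0,\dots,r$, at the centers of the cubes. Its codimension is $O(M^p)$. By Taylor's formula,

$$|\langle\nabla_x\varphi(x,t),u\rangle|=O(M^{-s})\|u\|\quad\text{for all }t\text{ and all }u\in U.$$

Thus $c$ has a profile $(d,1,1)$ with $d(\delta)=O(\delta^{-p/s})$ and $d(1)=0$. The same is true of $f$. Hence

$$W(T)=O\Bigl((\varepsilon\sqrt T)^{-p/s}\Bigl(1+\frac1{\varepsilon T}\Bigr)\Bigr). \tag{5.2}$$

Equating each of the two terms with $T$ gives the two exponents in (1.4), so $T_*=O(\varepsilon^{-\alpha})$. The sum in (4.4) is then dominated by a geometric series, which proves the upper bound.

For the lower bound, apply Theorem 4.5 with $d_0\equiv0$ and one constraint of profile $(d,1,1)$, where $d(\delta):=\lfloor(\gamma/\delta)^{1/s}\rfloor^p$ and $\gamma>0$ is a small constant. The estimate (5.2) is now two-sided whenever $\varepsilon\sqrt T\le\gamma$. Since $\alpha<2$, we get $T_*=\Omega(\varepsilon^{-\alpha})$.

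The hard instances have constant $f$. Their constraint is the maximum of at most $M^p$ convex functions $\psi_k$, each $\delta$-Lipschitz with 1-Lipschitz gradient, where $M^s\delta\le\gamma$. Place in the $k$-th cube a rescaled copy $\chi_k$ of a fixed smooth bump function, with support in the interior and with range $[0,1]$. Define

$$\varphi(x,t):=-\varepsilon+\sum_k\chi_k(t)\bigl(\psi_k(x)+\varepsilon\bigr).$$

This function is convex in $x$ with 1-Lipschitz gradient. The Hölder norm of $\nabla_x\varphi(x,\cdot)$ is $O(M^s\delta)$, which is at most 1 for small $\gamma$. Finally,

$$\max_t\varphi(x,t)=\max\{-\varepsilon,\ \max_k\psi_k(x)\}.$$

This constraint has the same $\varepsilon$-solutions as the hard one, and its oracle can be simulated by one call to the oracle of the hard one. □

## 6. Concluding remarks.

For problem (1.1) with the merged oracle, we have shown that:

- the complexity in unrestricted dimension is given by (1.3), up to logarithmic factors, for every collection of profiles;
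- each function contributes its own term to $W$, so curvature and nonsmoothness in different constraints do not multiply;
- one deterministic method attains the bound from any starting point in $X$, whatever subgradients the oracle returns;
- no Slater point, multiplier estimate, penalty function or filter is needed.

These results concern oracle calls only. Subproblem (2.2) is more expensive than the quadratic program of [17], and we have not tested the method numerically. Our bundle also grows during a run. Whether the same bounds can be reached with aggregation and quadratic programming subproblems remains open, as does the exact logarithmic factor for a given collection of profiles.
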